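# Parents, Not Edges: Minimax Rates for Offline Reinforcement Learning in Sparse Bilinear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The core matrix $M$ of a bilinear MDP describes a causal graph, and existing model-based offline guarantees pay for all of its $\|M\|_0$ edges. We show that for stationary rewards, including goal reaching, the leading error depends only on the number $k$ of parents, that is, of nonzero rows of $M$. With $K$ episodes, $d$ candidate parents and single-policy concentrability $C$, this error is $\widetilde O(\sqrt{Ck\log(ed/k)/K})$. It is free of the number of states and the next-state dimension, and only polylogarithmic in the horizon $H$. The edge count enters through a $1/K$ term. We prove a matching lower bound and allow both feature maps to be unknown. For step-dependent rewards, $k$ is replaced by $\min\{\|M\|_0,k\sqrt H\}$ up to logarithms, and this is unavoidable when $H\le k$.

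## 1 Introduction

Causal world models are attractive in offline reinforcement learning (RL) because few factors may drive a large system. Lin et al. [1] formalize this with a kernel $T(s'|s,a)=\phi(s,a)^\top M\mu(s')$ whose core $M$ is sparse. Their Theorem 1 bounds the suboptimality of their algorithm, BECAUSE, on goal-reaching tasks by

$$\widetilde O\Big(\min\big\{\sqrt{|\mathcal S|},\ \sigma\sqrt{\|M\|_0}\big\}\sum_{h=1}^H\mathbb E_{\pi^*}\big[n(s_h,a_h)^{-1/2}\big]\Big),\tag{1}$$

where $n(s,a)$ counts visits and $\sigma$ is a noise level. This bound is infinite once the optimal policy $\pi^*$ reaches a pair missing from the data. The horizon-free analysis of Wang et al. [2] avoids visit counts. Its leading term is governed by the entropy of the whole model class, which here gives $\widetilde O(\sqrt{C\|M\|_0/K})$.

A planner, however, needs only the conditional means of value functions. Each is linear in the $k$ parent coordinates of $\phi$, however many children those coordinates have. The difficulty is that there are $H$ value functions, and each may have small variance only on the data from its own step. Separate regressions spend $kH$ parameters, while pooled regressions can lose the small variance.

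Our method, PARENT, uses regression weights that depend on the observed next state. The results are as follows.

- For stationary rewards, the parent count replaces $\|M\|_0$ in a horizon-free leading term (Theorem 1). No feature-norm, eigenvalue or Gaussian-noise condition is needed.
- For step-dependent rewards, the leading sample complexity grows by at most a factor $\sqrt H$.
- The first rate is minimax optimal up to logarithms, and so is the second when $H\le k$ (Theorem 2).

## 2 Problem Formulation

### 2.1 Preliminary: MDP and Bilinear MDP

Consider finite spaces $\mathcal S,\mathcal A$, horizon $H$, initial state $\widetilde s$ and a time-homogeneous kernel $T$. The rewards $r_h\ge0$ are known and normalized so that $V_h^*\le1$. They are *stationary* if they do not depend on $h$. Goal reaching, which pays one at a goal and then terminates, is an example. Fix any deterministic Bellman-optimal policy $\pi^*$.

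For $z=(h,s,a)$ and a kernel $Q$, write $Q_z=Q(\cdot|s,a)$ and let $Q_zf$ be the mean of $f$ under $Q_z$. Values under $Q$ are denoted $V^\pi_{Q,h}$ and $V^*_{Q,h}$.

**Definition 1 (Sparse bilinear class).** Let $\Phi$ and $\Upsilon$ be finite families of maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and $\mu:\mathcal S\to\mathbb R^{d'}$, and let $k\le\min\{m,d\}$. The class $\mathcal T$ consists of the kernels $Q=\phi^\top M\mu$ with $\phi\in\Phi$ and $\mu\in\Upsilon$ such that $\|M\|_0\le m$, at most $k$ rows of $M$ are nonzero, and $V^*_{Q,h}\le1$ for all $h$.

The learner knows $\mathcal T$, and $T\in\mathcal T$. The known-feature setting of [1, 3] has $|\Phi|=|\Upsilon|=1$. Define

$$\mathsf{Par}=k\log\frac{ed}{k}+\log|\Phi|,\qquad \mathsf{Edge}=m\log(edd')+\log(|\Phi||\Upsilon|).$$

Always $\mathsf{Par}\le\mathsf{Edge}$. When each parent influences every next-state factor, $m=kd'$.

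### 2.2 Offline Data and Coverage

Let $\rho_h$ be the state-action law of the data at step $h$, and let $\rho$ be the law of $z$ when $h$ is uniform. We treat two sampling models.

- **Rollouts** ($\varpi=H$): $K$ i.i.d. episodes of an unknown behavior policy. Given the past, each next state has law $T_z$.
- **Independent transitions** ($\varpi=1$): $HK$ i.i.d. pairs $(z,s')$ with $z\sim\rho$ and $s'\sim T_z$.

**Assumption 1 (Single-policy concentrability).** The state-action law of $\pi^*$ at each step $h$ is at most $C\rho_h$. The learner need not know $C$.

## 3 Proposed Method: PARENT

PARENT repeatedly shrinks a set of plausible kernels. Section 3.1 describes the quantities estimated in each round, Section 3.2 gives the estimators, and Section 3.3 turns them into tests.

Throughout, $\lesssim$ hides universal constants, and $c_0,c_1,c_2$ are sufficiently large universal constants. Set

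$$\iota=\Big\lceil c_0\log\frac{2kHK}{\delta}\Big\rceil,\qquad n=H\Big\lfloor\frac K{4\iota^2}\Big\rfloor,\qquad \ell=\iota\,\mathsf{Par},\qquad \beta_0=\iota\,\mathsf{Edge},\qquad \beta=\varpi\beta_0.$$

Split the data into $1+\iota(2\iota+1)$ independent batches of $n$ transitions, keeping episodes intact.

### 3.1 Representing Values by Priced Queries

Each round starts from a pilot kernel $\widehat T\in\mathcal T$ with optimal values $\widehat V_h$.

**Definition 2 (Priced query).** A query consists of a set $Z$ of triples and functions $f_z:\mathcal S\to[-1,1]$, with $f_z=0$ for $z\notin Z$. It has *price* $\lambda\in(0,1]$ if $\mathrm{Var}_{\widehat T_z}(f_z)\lesssim\lambda$ for all $z$ and the following holds. For all $N\le n$, $z_1,\dots,z_N\in Z$ and $\varphi_1,\dots,\varphi_N\in[-1,1]^k$, there are weights $B_{ji}:\mathcal S\to\mathbb R$ with

- **(P1)** $\big\|\sum_iB_{ji}(s')\varphi_i-f_{z_j}(s')\varphi_j\big\|_\infty\le1/(kn)$ for all $j,s'$;
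- **(P2)** $\sum_jB_{ji}(s')^2\lesssim1$ for all $i,s'$;
- **(P3)** $\sum_{i,j}\mathrm{Var}_{\widehat T_{z_i}}(B_{ji})\lesssim\lambda\ell$.

Points outside $Z$ receive zero rows and columns. Conditions (P1)–(P3) are convex, so by averaging over reorderings we take the weights to be permutation equivariant. Appendix A splits $\widehat V$ into priced queries and constructs their weights.

### 3.2 Estimating a Query from Offline Data

Fix $\phi\in\Phi$ and a candidate parent set $I\subseteq[d]$ of size $k$. Among the vectors $\phi_I(s,a)$, choose a maximum-volume basis of their span. Let $\varphi(z)$ be the coordinates of $\phi_I(s,a)$ in this basis, padded with zeros. By Cramer's rule, $\varphi(z)\in[-1,1]^k$.

For a query of price $\lambda$, put $\tau=\lambda\ell/\beta\le1/\varpi$ and $N=1+\lfloor n\tau/4\rfloor$. Arrange one batch into $N-1$ independent streams of a common length at least $n/(2(N-1))$.

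For independent transitions, simply divide the batch. For rollouts, concatenate $e=\lfloor n/(H(N-1))\rfloor\ge4$ episodes per stream. Discard an initial segment whose length is uniform on $\{0,\dots,H-1\}$, independently across streams, and keep the next $H(e-1)$ transitions.

*Fold* $w$ consists of the $w$-th transitions $(z_i,s_i')_{i<N}$ of the streams. If $N=1$, use one empty fold. To predict at $z$, set $z_N=z$, take the weights for $(z_i,\varphi(z_i))_{i\le N}$, and compute

$$F_w(z)=\sum_{i<N}B_{Ni}(s_i')+\widehat T_zB_{NN}.\tag{2}$$

The *candidate* $F$ is the average of $F_w$ over folds, clipped to $[-1,1]$. Let $\mathcal F$ contain the candidates from all $(\phi,I)$ and from $2\iota$ batches.

### 3.3 Uncertainty Quantification and Planning

Let $\mathcal N\subseteq\mathcal T$ be a smallest $(HK)^{-2}$-net in the norm $\max_z\|Q_z\|_1$. For $Q',Q''\in\mathcal N$ define $g_z=(Q'_z-Q''_z)/(Q'_z+Q''_z)$, with $0/0=0$. The initial set $\mathcal C_0$ contains those $Q\in\mathcal T$ that satisfy, on the first batch and for every such $g$,

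$$\Big|\sum_i\big(g_{z_i}(s_i')-Q_{z_i}g_{z_i}\big)\Big|\le\frac14\sum_iQ_{z_i}g_{z_i}^2+c_1\beta_0.\tag{3}$$

For a query, write $Qf(z)=Q_zf_z$ and $\mathsf h(y)=\min\{y^2/\tau,|y|\}$. A kernel $Q$ *passes* the query on a validation batch if

$$\min_{F\in\mathcal F}\sum_i\mathsf h\big(Qf(z_i)-F(z_i)\big)\le c_2\beta\tag{4}$$

and, for every $u=\mathrm{clip}_{[-1,1]}((F-F')/\tau)$ with $F,F'\in\mathcal F$,

$$\Big|\sum_iu(z_i)\big(f_{z_i}(s_i')-Qf(z_i)\big)\Big|\le\frac\tau8\sum_iu(z_i)^2+c_2\beta.\tag{5}$$

> **Algorithm 1: PARENT**
>
> 1. Build $\mathcal C_0$ from the first batch.
> 2. For $\nu=1,\dots,\iota$:
>    - Choose $\widehat T\in\arg\min_{Q\in\mathcal C_{\nu-1}}V^*_{Q,1}(\widetilde s)$.
>    - Form the queries of Appendix A.4 if rewards are stationary, and those of Appendix A.2 otherwise.
>    - Take $2\iota$ fresh batches for candidates and one for validation, shared by all queries.
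>    - Let $\mathcal C_\nu$ be the kernels in $\mathcal C_{\nu-1}$ that pass every query.
> 3. Return a deterministic Markov policy $\widehat\pi$ maximizing $\min_{Q\in\mathcal C_\iota}V^\pi_{Q,1}(\widetilde s)$.

These sets are compact, so the extrema exist. If a set is empty or $n=0$, return any policy.

### 3.4 Theoretical Analysis of PARENT

Let $\mathsf v=\sum_h\mathbb E_{\pi^*}\mathrm{Var}_{T_{z_h}}(V^*_{h+1})$, which is $O(1)$ by Lemma 4 below.

**Theorem 1 (Performance guarantee).** *Let $\kappa=1$ for stationary rewards and $\kappa=\sqrt H$ otherwise. Under Assumption 1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$V_1^*(\widetilde s)-V_1^{\widehat\pi}(\widetilde s)\lesssim\iota^7\left(\sqrt{\frac{C\min\{\kappa\,\mathsf{Par},\ \mathsf v\,\mathsf{Edge}\}}K}+\frac{\varpi C\,\mathsf{Edge}}K\right).$$

For goal reaching, a $\xi$-optimal policy is therefore found with

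$$K=\widetilde O\Big(\frac{C\,\mathsf{Par}}{\xi^2}+\frac{\varpi C\,\mathsf{Edge}}{\xi}\Big).$$

The branch $\mathsf v\,\mathsf{Edge}$ has the form obtained in [2]. The branch $\kappa\,\mathsf{Par}$ is the improvement: it involves none of $m$, $d'$ or $\Upsilon$. With known features and $m=kd'$, the worst-case leading sample complexity falls by a factor $d'$, up to logarithms. Appendix B.4 shows that, after two extra tests, the output also obeys a bound of the form (1).

**Theorem 2 (Lower bounds).** *Let $m\ge k\ge8$, $H\ge3$ and $C\ge2$. In either sampling model, every learner that outputs a Markov policy faces instances satisfying Definition 1 and Assumption 1 as follows.*

*(a) For any $d\ge k$ and any size $|\Phi|$, some goal-reaching instance forces expected suboptimality $\gtrsim\min\{1,\sqrt{C\,\mathsf{Par}/K}\}$.*

*(b) Some instance with step-dependent rewards, known features and $d=d'=k$ forces expected suboptimality*

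$$\gtrsim\min\Big\{1,\sqrt{C\min\{m,\ k\sqrt H,\ k^{3/2}\}/K}\Big\}.$$

For stationary rewards, Theorem 1 is thus minimax optimal up to $\iota^7$ once $K\ge\varpi^2C\,\mathsf{Edge}^2/\mathsf{Par}$. For step-dependent rewards, its leading term is optimal up to logarithms when $H\le k$ or $m\le k^{3/2}$.

## 4 Related Works

**Sparse offline RL.** Hao et al. [4] exploit row sparsity under eigenvalue conditions. Tran et al. [5] obtain a $K^{-1/4}$ rate with polynomial horizon dependence under sparse single-policy coverage. They allow stagewise kernels, use a weaker coverage notion than ours, and need no class for $\mu$.

**Horizon-free RL.** Ren et al. [6] treat offline tabular MDPs and linear MDPs with anchor points. The closest result is [2], which analyzes the model-based pessimism of Uehara and Sun [7] under a data-dependent Hellinger coverage coefficient. Our final planning step is that of [7], and Lemma 4 is a version of the change-of-variance argument in [2]. Zhang et al. [8] use monotonicity of optimal values to obtain horizon-free online regret in linear MDPs. Xi and Xie [9] show that Bellman completeness alone forces quadratic horizon dependence in the number of offline transitions. Their construction, like Theorem 2(b), conceals a signal in high-variance observations.

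**Statistical tools.** Successive reference values come from variance-reduced value iteration [10]. The tests follow the pairwise approach of Birgé [11] and Yatracos [12]. We also use barycentric spanners [13], parallel sums of matrices [14] and the log-determinant potential [15]. Theorem 2(a) adapts the usual offline contextual-bandit construction [16].

## 5 Conclusion

With stationary rewards, the leading statistical cost of a sparse bilinear MDP is the cost of selecting and fitting its parents. With step-dependent rewards, edges can matter as well.

Several limitations remain. PARENT is not computationally efficient, and its logarithmic factors are not optimized. Its lower-order term contains $\mathsf{Edge}$, with a factor $H$ for rollouts. For step-dependent rewards, the bounds do not match when both $H\gg k$ and $m\gg k^{3/2}$.

## References

[1] H. Lin, W. Ding, J. Chen, L. Shi, J. Zhu, B. Li, D. Zhao. BECAUSE: Bilinear causal representation for generalizable offline model-based reinforcement learning. NeurIPS 2024.

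[2] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

[3] L. Yang, M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. ICML 2020.

[4] B. Hao, Y. Duan, T. Lattimore, C. Szepesvári, M. Wang. Sparse feature selection makes batch reinforcement learning more sample efficient. ICML 2021.

[5] N. P. Tran, A. Nika, G. Radanovic, L. Tran-Thanh, D. Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.

[6] T. Ren, J. Li, B. Dai, S. S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.

[7] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR 2022.

[8] Z. Zhang, J. D. Lee, Y. Chen, S. S. Du. Horizon-free regret for linear Markov decision processes. arXiv:2403.10738.

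[9] S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

[10] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.

[11] L. Birgé. Model selection via testing. Ann. Inst. H. Poincaré Probab. Statist., 2006.

[12] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

[13] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

[14] W. Anderson, R. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[16] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS 2021.

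## Appendix A. Auxiliary Details of PARENT

### A.1 Notation Summary

For $z=(h,s,a)$ let $t=t(z)=H-h$. Put $U_t=\widehat V_{H+1-t}$ for $0\le t\le H$, so the next-step value at $z$ is $U_{t(z)}$. Extend this by $U_t=0$ for $-\infty\le t<0$ and $U_t=U_H$ for $t>H$. For stationary rewards, induction on the Bellman equation shows that $U_t$ is nondecreasing in $t$.

For $X:\mathcal S\to[0,1]$ and $0<b\le1/2$, define the clipped variance

$$\Delta_b(X|z)=\widehat T_z\Big[\big(X\wedge2b-(\widehat T_zX)\wedge2b\big)^2\Big]\le4b^2.$$

### A.2 Queries for Step-Dependent Rewards

Let $\lambda(z)$ be the smallest power of two that is at least $\max\{\mathrm{Var}_{\widehat T_z}(U_t)^{1/2},H^{-1/2}\}$. For each value $\lambda$, form the query with $Z=\{z:\lambda(z)=\lambda\}$ and $f_z=U_t-\widehat T_zU_t$ on $Z$.

**Lemma 1.** *This query has price $\lambda$.*

*Proof.* Its variances are at most $\lambda^2\le\lambda$. Work in the span of the $\varphi_i$, in coordinates where $\sum_i\varphi_i\varphi_i^\top=I$. For fixed $s'$ write $f_i=f_{z_i}(s')$ and set

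$$w_i=\lambda+f_i^2,\qquad G=\sum_if_i^2\varphi_i\varphi_i^\top,\qquad B_{ji}=f_jw_i\,\varphi_j^\top(\lambda I+G)^{-1}\varphi_i.$$

Since $\sum_iw_i\varphi_i\varphi_i^\top=\lambda I+G$, condition (P1) holds with zero error. Moreover,

$$\sum_jB_{ji}^2=w_i^2\,\varphi_i^\top G(\lambda I+G)^{-2}\varphi_i\le\min\Big\{w_i,\ \frac{w_i^2\|\varphi_i\|^2}{4\lambda}\Big\}.$$

The first bound uses $w_i\varphi_i\varphi_i^\top\preceq\lambda I+G$ and gives (P2). The second uses $y/(\lambda+y)^2\le1/(4\lambda)$. We have $\widehat T_{z_i}w_i^2\le4\lambda^2$ because $f_i^4\le f_i^2$, and $\sum_i\|\varphi_i\|^2\le k$. Hence the sum in (P3) is at most $k\lambda$. ∎

### A.3 Sharing Data across Groups

The next lemma shows that estimation over many groups of steps costs about as much as $L$ separate regressions, provided each next state is typical for at most $L$ groups.

**Lemma 2.** *Let $L\ge1$ and $\lambda\in(0,1]$. Suppose $Z$ is partitioned into groups $g$, with sets $\Omega_g\subseteq\mathcal S$, such that:*

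1. *Each $s'$ lies in at most $L$ of the sets $\Omega_g$, and $\sum_g\max_{z\in g}f_z(s')^2\le1$.*
2. *$\widehat T_z(\Omega_g^c)\le64\lambda L$ for $z\in g$.*
3. *$\mathrm{Var}_{\widehat T_z}(f_{z'})\le64\lambda/L$ whenever $z,z'$ share a group and $t(z')\le t(z)$.*

*Then the query has price $\lambda$.*

*Proof.* Taking $z'=z$ in condition 3 gives the required variance bound. Order the points by nonincreasing $t(z_i)$, and let $g_i$ be the group of $z_i$. Put $\Sigma_g=\sum_{i:g_i=g}\varphi_i\varphi_i^\top$ and $\alpha=1/(2k^2n^2)$.

*A common regularizer.* For $R\succ0$ let

$$S_g=\Sigma_g(R+\Sigma_g)^{-1}R=R-R(R+\Sigma_g)^{-1}R=\Sigma_g-\Sigma_g(R+\Sigma_g)^{-1}\Sigma_g.$$

Thus $0\preceq S_g\preceq R$ and $S_g\preceq\Sigma_g$. Brouwer's theorem on $\{\alpha I\preceq R\preceq\alpha I+\sum_g\Sigma_g\}$ gives a solution of

$$R=\alpha I+\frac1{2L}\sum_gS_g.$$

Multiplying by $R^{-1}$ and taking traces yields

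$$\sum_g\mathrm{tr}\big(\Sigma_g(R+\Sigma_g)^{-1}\big)\le2Lk.\tag{6}$$

For fixed $s'$, let $G=2L\alpha I+\sum_{g:s'\notin\Omega_g}S_g$. This is $2LR$ minus at most $L$ matrices $S_g$, so $G\succeq LR$.

*The weights.* Define

$$A_j=R+\sum_{i\le j,\ g_i=g_j}\varphi_i\varphi_i^\top,\qquad y_j=A_j^{-1}\varphi_j,\qquad \psi_i=R(R+\Sigma_{g_i})^{-1}\varphi_i.$$

Let $B=B'+B''$, where

$$B'_{ji}=f_{z_j}(s')\,\mathbf 1\{g_i=g_j,\ i\le j\}\,\varphi_i^\top y_j,\qquad B''_{ji}=f_{z_j}(s')\,\mathbf 1\{s'\notin\Omega_{g_i}\}\,\psi_i^\top G^{-1}Ry_j.$$

The Sherman–Morrison formula gives $y_jy_j^\top\preceq(A_j-\varphi_j\varphi_j^\top)^{-1}-A_j^{-1}$. Telescoping within a group,

$$\sum_{j:g_j=g}y_jy_j^\top\preceq R^{-1},\qquad\sum_{j>i,\ g_j=g_i}y_jy_j^\top\preceq A_i^{-1}.\tag{7}$$

*Condition (P1).* By construction,

$$\sum_iB'_{ji}\varphi_i=f_{z_j}(s')(\varphi_j-Ry_j),\qquad\sum_iB''_{ji}\varphi_i=f_{z_j}(s')(Ry_j-2L\alpha G^{-1}Ry_j).$$

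We have $\|G^{-1/2}\|\le(2L\alpha)^{-1/2}$, $\|G^{-1/2}R^{1/2}\|\le L^{-1/2}$ and $\|R^{1/2}y_j\|\le1$. The error is therefore at most $\sqrt{2\alpha}=1/(kn)$.

*Condition (P2).* Since $\varphi_i^\top A_i^{-1}\varphi_i\le1$, (7) gives $\sum_j(B'_{ji})^2\le2$. By (7), condition 1 and $G\succeq LR$,

$$\sum_j(B''_{ji})^2\le\mathbf 1\{s'\notin\Omega_{g_i}\}\,\psi_i^\top G^{-1}RG^{-1}\psi_i\le\frac{\mathbf 1\{s'\notin\Omega_{g_i}\}}{L^2}\,\varphi_i^\top(R+\Sigma_{g_i})^{-1}\varphi_i\le1.$$

*Condition (P3).* The last display, condition 2 and (6) give $\sum_{i,j}\widehat T_{z_i}(B''_{ji})^2\le128k\lambda$. Condition 3 gives

$$\sum_{i,j}\mathrm{Var}_{\widehat T_{z_i}}(B'_{ji})\le\frac{64\lambda}L\sum_j\varphi_j^\top A_j^{-1}\varphi_j\le\frac{64\lambda}L\sum_g\log\det(I+R^{-1}\Sigma_g).$$

The second step telescopes $\varphi_j^\top A_j^{-1}\varphi_j\le\log\det A_j-\log\det(A_j-\varphi_j\varphi_j^\top)$. Each eigenvalue $y$ of $R^{-1}\Sigma_g$ is at most $nk/\alpha$, so

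$$\log(1+y)\le\big(1+\log(1+y)\big)\frac y{1+y}\lesssim\frac{\iota y}{1+y}.$$

By (6), the total variance is $O(\iota k\lambda)=O(\ell\lambda)$. ∎

### A.4 Queries for Stationary Rewards

Let $J=\lceil\log_2H\rceil$, so $J+2\le\iota$. For a shift $\omega\in\{0,\dots,2^J-1\}$, define the anchors

$$t_j=t-\big((t+\omega)\bmod2^j\big),\qquad0\le j\le J+1.$$

Then $t_0=t$ and $t_{J+1}=-\omega$, so $U_{t_{J+1}}=0$. The *scale-$j$ block* of $t$ is $[t_j,t_j+2^j)$, and its *increment* is $U_{t_j+2^j}-U_{t_j}\ge0$. At each scale the increments sum to at most one pointwise.

For $b\in\{2^{-1},\dots,2^{-\iota}\}$ let $\chi_b(y)=y\wedge2b-y\wedge b$. Telescoping in $j$ and $b$ gives

$$0\le U_t-\sum_{j=0}^J\sum_b\chi_b(U_{t_j}-U_{t_{j+1}})\le\iota2^{-\iota}.\tag{8}$$

For fixed $\omega$ and $b$, attach three quantities to each $z$:

- $v(z)=\max_{0\le i<i'\le J+1}\Delta_b(U_{t_i}-U_{t_{i'}}|z)$;
- $\lambda(z)\le1$, the smallest power of two that is at least $\max\{v(z)/(2b),1/H\}$;
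- $i(z)$, the largest $i\le J+1$ with $\widehat T_z(U_t-U_{t_i})\le b/2$.

For every $(\omega,b,j,i,\lambda)$ with $j\le J$, form the query

$$Z=\{z:t_j\ne t_{j+1},\ i(z)=i,\ \lambda(z)=\lambda\},\qquad f_z=\chi_b(U_{t_j}-U_{t_{j+1}})\ \text{ on }Z.$$

**Lemma 3.** *This query has price $\lambda$.*

*Proof.* We apply Lemma 2 with $L=8/b$. Group the triples by their block at scale $i^*=\max\{i,j+1\}$. If $i^*=J+1$, there is one group and we take $\Omega_g=\mathcal S$. Otherwise, let $\Omega_g$ be the set where the scale-$(i^*+1)$ block containing $g$ has increment at least $b/4$.

*Condition 1.* At a given $s'$, at most $4/b$ blocks of one scale have increment at least $b/4$, and each contains at most two groups. Also, $f_z$ is at most the increment of its own group, and these increments sum to at most one.

*Condition 2.* Suppose $i^*\le J$ and let $X=U_t-U_{t_{i^*+1}}$. Maximality of $i$ gives $\widehat T_zX>b/2$, while $X<b/4$ outside $\Omega_g$. Hence $\widehat T_z(\Omega_g^c)\le16v(z)/b^2\le4\lambda L$.

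*Condition 3.* If $i\le j$, the group determines $t_{j+1}$ and $t_j=t_{j+1}+2^j$, so $f_{z'}=f_z$. Since $\chi_b(y)$ is a 1-Lipschitz function of $y\wedge2b$, the variance is at most $v(z)$.

If $i>j$, let $X=U_t-U_{t_i}$, so that $\widehat T_zX\le b/2$. For $z'$ in the same group with $t(z')\le t$, both anchors defining $f_{z'}$ lie in $[t_i,t]$. Thus $0\le f_{z'}\le b\,\mathbf 1\{X>b\}$, and $\widehat T_zf_{z'}^2\le4v(z)$.

In both cases the variance is at most $8b\lambda=64\lambda/L$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Preliminary

Write $\mathbb E^\star[G]=\sum_h\mathbb E_{\pi^*}G(z_h)$. Assumption 1 gives $\mathbb E^\star[G]\le CH\rho(G)$ for $G\ge0$. Put

$$\gamma=CH\ell/n,\qquad\eta=CH\beta/n,\qquad D_Q(z)=\sum_{s'}\big(\sqrt{Q_z(s')}-\sqrt{T_z(s')}\big)^2\le2.$$

The theorem is trivial if $n=0$ or $\eta>1$, so assume otherwise. For $|f|\le1$ and $G\ge0$,

$$|(Q_z-T_z)f|\le2\sqrt{D_Q\mathrm{Var}_{T_z}(f)}+2D_Q,\qquad T_zG\le2Q_zG+2\|G\|_\infty D_Q.\tag{9}$$

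For the first, center $f$, expand $Q-T=2\sqrt T(\sqrt Q-\sqrt T)+(\sqrt Q-\sqrt T)^2$ and apply Cauchy–Schwarz. By symmetry it also holds with $\mathrm{Var}_{Q_z}$. The second follows from $T\le2Q+2(\sqrt T-\sqrt Q)^2$.

We use two standard exponential-moment bounds, each valid with probability at least $1-2e^{-x}$. For martingale differences with $|X_i|\le2$ and a fixed $\theta\in(0,1/2]$,

$$\Big|\sum_iX_i\Big|\le\theta\sum_i\mathbb E[X_i^2\mid\text{past}]+x/\theta.\tag{10}$$

For fixed $G$ with values in $[0,1]$, a batch sum consists of independent terms in $[0,\varpi]$, so

$$\tfrac12n\rho(G)-\varpi x\le\sum_iG(z_i)\le2n\rho(G)+\varpi x.\tag{11}$$

**Lemma 4 (Absorbing model error).** *Let $W_h:\mathcal S\to[-1,1]$ with $W_{H+1}=0$, and let $c,e\ge0$. Suppose $W_h(s)\ge Q_zW_{h+1}+c(z)-e(z)$ at every $z=(h,s,\pi_h^*(s))$. Then*

$$\mathbb E^\star\big[c+\tfrac12\mathrm{Var}_{T_z}(W_{h+1})\big]\le3W_1(\widetilde s)+5\,\mathbb E^\star e+60\,\mathbb E^\star D_Q.$$

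*Proof.* The function $\psi(y)=3y-y^2$ has slope in $[1,5]$ on $[-1,1]$. Therefore

$$\psi(W_h(s))\ge\psi(T_zW_{h+1})+c-5e-5|(Q_z-T_z)W_{h+1}|.$$

Here $\psi(T_zW_{h+1})=T_z\psi(W_{h+1})+\mathrm{Var}_{T_z}(W_{h+1})$. By (9), the last term has magnitude at most $\frac12\mathrm{Var}_{T_z}(W_{h+1})+60D_Q$. Sum along $\pi^*$ and use $\psi(y)\le3y$. ∎

**Lemma 5 (Initial confidence set).** *With probability $1-O(e^{-\iota})$, we have $T\in\mathcal C_0$, and every $Q\in\mathcal C_0$ satisfies*

$$\sum_iD_Q(z_i)\lesssim\beta_0,\qquad\rho(1\wedge\varpi D_Q)\lesssim\beta/n.$$

*In particular, $\rho(D_Q)\lesssim\beta/n$ and $\mathbb E^\star D_Q\lesssim\eta$.*

*Proof.* For fixed $\phi$, $\mu$ and support, the kernels lie in the unit ball of a normed space of dimension at most $m$. The volume bound gives $\log|\mathcal N|\lesssim\beta_0$. Thus $T\in\mathcal C_0$ by (10) with $\theta=1/4$ and a union bound.

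Take $Q\in\mathcal C_0$, let $Q',T'$ be the net points nearest to $Q,T$, and let $g$ be their test. Set

$$\Theta(z)=(Q'_z-T'_z)g_z=(Q'_z+T'_z)g_z^2.$$

Applying (3) to both $Q$ and $T$ gives $\sum_i\Theta(z_i)\le\frac14\sum_i\Theta(z_i)+O(\beta_0)$. So $\sum_i\Theta(z_i)\lesssim\beta_0$. By (11), with a union bound over net pairs, $\rho(1\wedge\varpi\Theta)\lesssim\beta/n$. Finally, $\Theta$ dominates the squared Hellinger distance between $Q'$ and $T'$, so $D_Q\le3\Theta+6(HK)^{-2}$. ∎

### B.2 Proof of Theorem 1

**Proof pipeline.** The next lemma controls the error on the pilot's values. We then show that each round halves the excess error on the true values.

**Lemma 6 (One round).** *Condition on the data before round $\nu$, and suppose that $T\in\mathcal C_{\nu-1}$ and the conclusions of Lemma 5 hold. With probability $1-O(H\iota^4e^{-\iota})$, we have $T\in\mathcal C_\nu$ and*

$$\max_{Q\in\mathcal C_\nu}\mathbb E^\star|(Q_z-T_z)\widehat V_{h+1}|\lesssim\Gamma:=\iota^5\sqrt{\kappa\gamma}+\iota^4\eta.$$

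For large $c_0$, the conclusions of Lemma 5 and of all $\iota$ rounds hold together with probability at least $1-\delta$. Work on this event and define

$$\epsilon_\nu=\max_{Q\in\mathcal C_\nu}\mathbb E^\star|(Q_z-T_z)V^*_{h+1}|.$$

In round $\nu$, let $W=\widehat V-V^*$. The choice of pilot gives $W_1(\widetilde s)\le0$. At the actions of $\pi^*$, the Bellman equations give

$$W_h(s)\ge\widehat T_zW_{h+1}-|(\widehat T_z-T_z)V^*_{h+1}|.$$

Lemma 4 yields $\mathbb E^\star\mathrm{Var}_{T_z}(W_{h+1})\lesssim\epsilon_{\nu-1}+\eta$. Now write $V^*=\widehat V-W$ and apply Lemma 6, (9) and Cauchy–Schwarz:

$$\epsilon_\nu\le O\Big(\Gamma+\sqrt{\eta(\epsilon_{\nu-1}+\eta)}\Big)\le\tfrac12\epsilon_{\nu-1}+O(\Gamma).$$

Since $\epsilon_0\le H$ and $H2^{-\iota}\le1/K\le\eta$, we obtain $\epsilon_\iota\lesssim\Gamma$.

For the other branch, use (9) where $D_Q\le1/\varpi$ and bound the error by one elsewhere. Lemma 5 gives $\epsilon_\iota\le\epsilon_0\lesssim\sqrt{\mathsf v\eta/\varpi}+\eta$.

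Finally, for $Q\in\mathcal C_\iota$ apply Lemma 4 to $W=V_Q^{\pi^*}-V^*$, with $c=0$ and $e=|(Q_z-T_z)V^*_{h+1}|$. This gives $W_1(\widetilde s)\ge-O(\epsilon_\iota+\eta)$. Because $T\in\mathcal C_\iota$,

$$V_1^{\widehat\pi}(\widetilde s)\ge\min_{Q\in\mathcal C_\iota}V_{Q,1}^{\widehat\pi}(\widetilde s)\ge\min_{Q\in\mathcal C_\iota}V_{Q,1}^{\pi^*}(\widetilde s)\ge V_1^*(\widetilde s)-O(\epsilon_\iota+\eta).$$

Substituting $\gamma\lesssim\iota^3C\,\mathsf{Par}/K$ and $\eta\lesssim\iota^3\varpi C\,\mathsf{Edge}/K$ proves the theorem. ∎

### B.3 Proof of Lemma 6

Steps 1–3 analyze one query, Step 4 bounds the variances that determine the prices, and Step 5 combines the queries. The loss $\mathsf h$ is 2-Lipschitz, and for $|u|\le1$,

$$\mathsf h(y+y')\le4\mathsf h(y)+4\mathsf h(y'),\qquad uy\le\tfrac\tau8u^2+2\mathsf h(y),\qquad|y|\le\mathsf h(y)+\sqrt{\tau\mathsf h(y)}.\tag{12}$$

**Step 1: one candidate is accurate.** Take the true $\phi$ and a set $I$ containing the true parents. If $x^1,x^2,\dots$ are the state-action pairs of the chosen basis, then $T_z=\sum_l\varphi_l(z)T(\cdot|x^l)$. This sum involves at most $k$ probability measures, so (P1) implies

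$$\Big|\sum_{i\le N}T_{z_i}B_{Ni}-Tf(z_N)\Big|\le1/n.$$

Draw the target $z_N=z\sim\rho$ independently of the data. By (2), $F_w(z)-Tf(z)=X_w+Y_w+O(1/n)$, where

$$X_w=\sum_{i<N}\big(B_{Ni}(s_i')-T_{z_i}B_{Ni}\big),\qquad Y_w=(\widehat T_z-T_z)B_{NN}.$$

Condition on the target, the stream offsets, all earlier folds and the current triples. The current next states are then independent with laws $T_{z_i}$. Thus $(X_w)$ is a martingale difference sequence.

Within one fold, $z_1,\dots,z_N$ are i.i.d. from $\rho$. Equivariance of the weights gives

$$\mathbb EX_w^2\le\frac1N\,\mathbb E\sum_{i,j}\mathrm{Var}_{T_{z_i}}(B_{ji})\lesssim\frac{\lambda\ell}N+\rho(D_{\widehat T})\lesssim\frac\beta n.$$

The middle step applies (9) to $\sum_j(B_{ji}-\widehat T_{z_i}B_{ji})^2$, which is bounded by (P2), and then uses (P3). The last step uses $N>n\tau/4$. If $N>1$ there are at least $2/\tau$ folds, so the average of the $X_w$ has second moment $O(\tau\beta/n)$. If $N=1$ that average is zero.

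Equivariance also gives $\mathbb E\,\mathrm{Var}_{\widehat T_z}(B_{NN})\lesssim\lambda\ell/N\lesssim\beta/n$. By (P2), (9) and Cauchy–Schwarz, $\mathbb E|Y_w|\lesssim\beta/n$.

Clipping cannot increase the error, so (12) yields $\mathbb E\rho(\mathsf h(F-Tf))\lesssim\beta/n$. Apply Markov's inequality to the $2\iota$ independent batches. With probability at least $1-4^{-\iota}$, some $F\in\mathcal F$ has $\rho(\mathsf h(F-Tf))\lesssim\beta/n$.

**Step 2: the true kernel passes.** Condition on $\mathcal F$. Step 1 and (11) show that $T$ satisfies (4). By (9), $\mathrm{Var}_{T_z}(f_z)\le c\lambda+8D_{\widehat T}(z)$ for a universal $c\ge1$. By (11), $\sum_iD_{\widehat T}(z_i)\lesssim\beta$ on the validation batch.

Since $\log|\mathcal F|\lesssim\ell$, we can apply (10) to all $u$ at once, with $x=O(\ell)$ and $\theta=\ell/(8c\beta)$. As $\theta c\lambda=\tau/8$, this gives (5). The total failure probability is $O(e^{-\iota})$.

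**Step 3: every passing kernel is accurate.** Let $Q$ pass, and let $F$ and $F'$ witness (4) for $T$ and $Q$ respectively. For their test function $u$,

$$u\cdot(F-F')=\mathsf h(F-F')\ge\tau u^2.$$

Split $F-F'=(F-Tf)+(Tf-Qf)+(Qf-F')$. Use (12) and (4) on the outer terms, and (5) for both kernels on the middle term. This gives

$$\sum_i\mathsf h(F-F')(z_i)\le\frac\tau2\sum_iu(z_i)^2+6c_2\beta.$$

The left side is therefore $O(\beta)$, and (12) gives $\sum_i\mathsf h(Qf-Tf)(z_i)\lesssim\beta$.

Apply (11) to $\mathsf h(Q'f-Tf)/2$ for all $Q'\in\mathcal N$, with $x=O(\beta_0)$. By Lipschitz continuity, with probability $1-O(e^{-\iota})$ every passing $Q$ has $\rho(\mathsf h(Qf-Tf))\lesssim\beta/n$. Since $\tau\eta=\gamma\lambda$, (12) and Cauchy–Schwarz give

$$\mathbb E^\star|Qf-Tf|\lesssim\eta+\sqrt{\gamma\,\lambda\,\mathbb E^\star\mathbf 1_Z}.\tag{13}$$

A round has $O(H\iota^4)$ queries, which accounts for the probability in the lemma.

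**Step 4: bounding the clipped variances.** Fix lags $0\le p\le p'\le\infty$ and let $X_t=U_{t-p}-U_{t-p'}$. Assume that rewards are stationary or $p'=\infty$, so that $X_t\in[0,1]$. We claim

$$\mathbb E^\star\Delta_b(X_{t(z)}|z)\lesssim b.\tag{14}$$

Run $\pi^*$ under $\widehat T$ from any step and state. For every action and $t<H$, nonnegativity of the rewards gives $U_{t+1}(s)\ge\widehat T_zU_t$. Hence $Y_h=X_{H+1-h}(s_h)$ is a difference of two supermartingales with values in $[0,1]$. Writing $\mathbb E_h$ for conditional expectation at step $h$, we get $\sum_h\mathbb E|Y_h-\mathbb E_hY_{h+1}|\le2$.

Let $\Psi(y)=\int_0^y(x\wedge2b)\,dx$. It is $2b$-Lipschitz, and $\Psi'$ is nondecreasing and 1-Lipschitz. Therefore

$$\Psi(y)-\Psi(y_0)-\Psi'(y_0)(y-y_0)\ge\tfrac12\big(\Psi'(y)-\Psi'(y_0)\big)^2.$$

Taking $y=Y_{h+1}$ and $y_0=\mathbb E_hY_{h+1}$ gives

$$\tfrac12\Delta_b(X_{H-h}|z_h)\le\mathbb E_h\Psi(Y_{h+1})-\Psi(Y_h)+2b\,|Y_h-\mathbb E_hY_{h+1}|.$$

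As $Y_{H+1}=0$, the expected remaining sum of $\Delta_b$ under $\widehat T$ is at most $8b$ from every start. Apply Lemma 4 with $Q=\widehat T$, $c=\Delta_b/(8b)$, $e=0$, and $W$ the value of the reward $c$ under $(\widehat T,\pi^*)$. Since $\mathbb E^\star D_{\widehat T}\lesssim\eta\le1$, this proves (14).

**Step 5: combining the queries.** For step-dependent rewards, take $(p,p',b)=(0,\infty,1/2)$ in (14) to get $\mathbb E^\star\mathrm{Var}_{\widehat T_z}(U_t)\lesssim1$. By Cauchy–Schwarz, each query of Appendix A.2 has $\lambda\,\mathbb E^\star\mathbf 1_Z\le\mathbb E^\star\lambda(z)\lesssim\sqrt H$. Summing (13) over at most $\iota$ queries proves the claim.

For stationary rewards, each query of Appendix A.4 satisfies

$$\lambda\,\mathbb E^\star\mathbf 1_Z\le2+\mathbb E^\star v(z)/b.$$

For uniform $\omega$, the joint law of the lags $(t-t_i)_{i\le J}$ does not depend on $t$, and the last anchor acts as lag $\infty$. Bound the maximum defining $v$ by a sum over pairs of anchors. By (14), the right side then has average $O(\iota^2)$ over $\omega$.

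For each $\omega$, (8) expresses $U_t$ through at most $\iota^4$ queries. The remainder contributes at most $H\iota2^{-\iota}\le\eta$. Sum (13), average over $\omega$ and apply Jensen's inequality to obtain $O(\iota^5\sqrt\gamma+\iota^4\eta)$. ∎

### B.4 Retaining the Count-Based Guarantee

Before planning, one may impose two more families of tests, both on the full dataset. The first is (3). The second is (3) restricted to one pair $(s,a)$ at a time, with a net of the probability simplex in place of $\mathcal N$ and with $\beta_1=\iota|\mathcal S|+\log|\mathcal A|$ in place of $\beta_0$.

The proof of Lemma 5 shows that, with probability $1-O(e^{-\iota})$, the kernel $T$ survives and every survivor has $n(s,a)D_Q(z)\lesssim\min\{\beta_0,\beta_1\}$. Theorem 1 is unaffected, because the final set shrinks and still contains $T$. The simulation lemma and $\|Q_z-T_z\|_1\le2\sqrt{D_Q(z)}$ give, in addition,

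$$V_1^*(\widetilde s)-V_1^{\widehat\pi}(\widetilde s)\lesssim\sqrt{\min\{\beta_0,\beta_1\}}\,\sum_h\mathbb E_{\pi^*}\big[n(s_h,a_h)^{-1/2}\big].$$

For known features, this is (1) with constant $\sigma$, up to logarithms.

## Appendix C. Proof of Theorem 2

We prove (b) and then simplify the construction to obtain (a).

**Step 1: the instances.** Let $\bar q=\min\{m/k,\sqrt{k/8},\sqrt{(H-1)/2}\}\ge1$. Choose $q\in[\bar q/2,\bar q]$ equal to one or to a prime. Number the $q^2$ nonvertical lines of $\mathbb Z_q^2$ by $g=1,\dots,q^2$. Each line has $q$ points, each point lies on $q$ lines, and two lines share at most one point.

Let $k_0\ge k/4$ be the largest multiple of $q^2$ not exceeding $k/2$. Distribute $k_0$ contexts evenly among the points, and write $j\in g$ if context $j$ lies on line $g$.

The states are an initial hub, signal states $y_g^\pm$, and the $N_0=k_0q$ *flags* $(g,j)$ with $j\in g$. An action specifies a line and a value $\varsigma\in\{-1,0,1\}$. The unknown parameters are signs $\theta_{gj}$, one per flag. Put $p=1/(4q^2)$ and let $0<\epsilon\le1/2$.

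- From the hub or a signal state, choosing line $g$ leads to a uniform flag of $g$.
- From flag $(g',j)$, for each $g\ni j$ the next state is $y_g^\pm$ with probability $p(w_{gg'}\pm\epsilon\varsigma\theta_{gj})$, where $w_{gg'}=q-(q-1)\mathbf 1\{g=g'\}$. These probabilities total at most $1/2$, and the rest goes to the hub.

At step $2g$, the flags of line $g$ pay $p/2$. At step $2g+1$, the state $y_g^+$ pays $1/2$. All other rewards are zero.

The part of the kernel that does not involve $\theta$ is linear in $3q^2$ indicators: the line chosen at a hub or signal state, the line of a flag, and the point of a flag. Give each indicator its own coordinate of $\mu$.

For the remaining part, use the $k_0$ coordinates $\varsigma\,\mathbf 1\{\text{context}=j\}$ of $\phi$, the $q^2$ coordinates $\mathbf 1_{y_g^+}-\mathbf 1_{y_g^-}$ of $\mu$, and core entries $p\epsilon\theta_{gj}$. Both dimensions are at most $k$ and can be padded to $k$. Also, $\|M\|_0=3q^2+k_0q\le m$.

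**Step 2: values and coverage.** Round $g$ comprises the decisions at steps $2g-1$ and $2g$ and their rewards. These decisions do not affect later rounds, since the hub and signal states have the same transitions.

Choosing line $g$ and $\varsigma=\theta_{gj}$ earns $p/2+p(1+\epsilon)/2$ in expectation. Any other $\varsigma$ loses at least $p\epsilon/2$. Any other line meets a context of $g$ with probability at most $1/q$. It therefore earns at most $p(1+\epsilon)/2$ and loses at least $p/2$. For a Markov policy $\pi$, it follows that

$$V_1^*(\widetilde s)-V_1^\pi(\widetilde s)\ge\frac{\epsilon}{8N_0}\sum_{(g,j)}\pi_{2g}\big(\varsigma\ne\theta_{gj}\mid(g,j)\big).\tag{15}$$

Complete rounds earn at most $3/8$ in total, and an initial partial round earns at most $5/8$. Starts of the opposite parity earn nothing. Hence $V_h^*\le1$.

The behavior policy picks line $g$ in round $g$. It plays $\varsigma=\pm1$ with probability $1/C$ each, and $\varsigma=0$ otherwise. It agrees with $\pi^*$ on unused action components, and both play one fixed action with $\varsigma=0$ after the last round. The occupancy ratio is at most $C$ at flags and at most $1+\epsilon\le C$ elsewhere. The laws $\rho_h$ do not depend on $\theta$.

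**Step 3: testing the signs.** Flipping $\theta_{gj}$ changes only transitions from flags $(g',j)$ with $\varsigma\ne0$. Each has KL divergence at most its $\chi^2$ divergence,

$$\frac{8p\epsilon^2w_{gg'}}{w_{gg'}^2-\epsilon^2}\le\frac{11p\epsilon^2}{w_{gg'}}.$$

Each flag is observed with $\varsigma\ne0$ an expected $2Kq/(Ck_0)$ times, and $\sum_{g'\ni j}1/w_{gg'}\le2$. By the chain rule, in either sampling model the datasets have KL divergence at most $11K\epsilon^2/(CN_0)$.

Take $\epsilon=\min\{1/2,\sqrt{CN_0/(22K)}\}$. By Pinsker's inequality, under uniform signs each term in the sum in (15) has mean at least $1/4$. Some instance therefore has expected suboptimality at least $\epsilon/32$. Since $N_0\gtrsim\min\{m,k\sqrt H,k^{3/2}\}$, part (b) follows.

**Step 4: goal reaching.** Take $q=1$. Send the signal states, and the leftover probability from each flag, to an absorbing state. Pay reward one at $y_1^+$ and nothing elsewhere. Then (15) and Step 3 hold for any number $N_0$ of contexts, and the known part of the kernel needs three rows.

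Use $\lfloor k/4\rfloor$ blocks of $w=1+\lfloor\log_2(d/k)\rfloor$ contexts. For each block and each $\vartheta\in\{\pm1\}^w$, include a coordinate of $\phi$ equal to $\varsigma\vartheta_j$ on that block and zero elsewhere. This takes at most $d/2$ coordinates, and the true signs select one nonzero row per block.

Add $\lfloor\log_2|\Phi|\rfloor$ further contexts represented by a single coordinate, whose sign pattern is determined by the choice of $\phi\in\Phi$. The resulting core has at most $k/4+4\le k$ nonzero entries, and $\phi$ has at most $d/2+4\le d$ coordinates. Since $N_0\gtrsim\mathsf{Par}$, part (a) follows. ∎
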